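# Existence of Stability in Hedonic Games beyond Top Responsiveness and Mutuality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz and Brandl proved that top responsiveness and mutuality guarantee a strictly strong Nash stable partition in a hedonic game. We obtain the same conclusion from two strictly weaker conditions, *exclusion consistency* and *reciprocity*. For exclusion consistent games, reciprocity is the weakest sufficient condition that depends only on the players' components, the sets on which the Top Covering Algorithm operates. In these games it is also necessary and sufficient for the existence of a partition with a stronger property, *merger stability*, and that partition is unique. Exclusion consistency alone yields a partition that resists every group deviation except those that enter a coalition against the will of all its members. For this last guarantee the domain is maximal among strict preferences, up to the order of unacceptable coalitions. In top responsive games reciprocity can be tested in polynomial time, whereas deciding whether a strictly strong Nash stable partition exists is coNP-hard.

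## 1 Introduction

When players are free to leave their coalitions, join others and coordinate these moves, stable outcomes often fail to exist. One would therefore like to know exactly which features of the preferences produce stability. We study this question for hedonic games, where a player cares only about who is in his own coalition.

A particularly demanding concept is *strict strong Nash stability (SSNS)*. It rules out every joint move that harms none of the deviators and benefits one of them. Aziz and Brandl [4] introduced it and proved that an SSNS partition exists if preferences are *top responsive* and *mutual*. Top responsiveness means that a player judges a coalition first by its best subcoalition. Mutuality requires that, in every set of players, $i$ chooses $j$ exactly when $j$ chooses $i$, so a single unreturned choice violates it.

We weaken both hypotheses and strengthen the conclusion. Top responsiveness is replaced by *exclusion consistency*, which restricts only comparisons between nested coalitions. Every exclusion consistent game has a canonical partition, and the only deviations from it are those that enter a coalition whose members all object. Mutuality is replaced by *reciprocity*, under which these deviations disappear as well. The canonical partition is then SSNS, and it is the only partition with the stronger property of *merger stability* (Theorem 1).

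We then show in what sense the conditions are tight. If an exclusion consistent game is not reciprocal, some top responsive game with the same components has no strong Nash stable partition (Theorem 2). If one player has strict preferences that violate exclusion consistency however his unacceptable coalitions are ordered, the first guarantee fails for suitable top responsive preferences of the others (Theorem 3). An individual game can have an SSNS partition without being reciprocal, but deciding this is coNP-hard (Theorem 4).

**Outline.** Section 2 reviews earlier work. Sections 3 and 4 define and compare the stability concepts. Section 5 contains the existence theorem, and Section 6 the tightness results. Section 7 treats friend-oriented games and $\mathcal B$-hedonic games, and Section 8 concludes.

## 2 Related Work

Alcalde and Revilla [1] introduced top responsiveness and the Top Covering Algorithm, which finds a core stable partition. Dimitrov and Sung simplified the algorithm and showed that its output is strict core stable [12], and Nash stable under mutuality [11]. Karakaya [13] introduced strong Nash stability, gave sufficient conditions of a different kind, and considered several membership rights. The result closest to ours is Theorem 1 of Aziz and Brandl [4], described above, and we know of no later weakening of its hypotheses. Barrot and Yokoo [6] studied top responsiveness together with envy-freeness.

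We use two ideas from this line of work. The first is to examine the earliest coalition of the algorithm that a deviation affects [1, 12]. The second is that only one piece of a split coalition can contain non-deviators [4].

Dimitrov et al. [10] showed that the strong components of the friendship graph form a strict core stable partition in 'appreciation of friends' games. Klaus, Klijn and Özbilen [14] extended this to general friend-oriented preferences. Exclusion consistency contains both their domain and top responsiveness, and Theorem 1(a) strengthens the strict core results for both. For 'appreciation of friends' games, Brandt, Bullinger and Tappe [7] studied single-player moves under majority consent and proved that deciding the existence of a Nash stable partition is NP-complete. Chen et al. [9] proved that core verification is coNP-complete. We borrow their device of using a long friendship cycle to control coalition sizes.

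Alcalde and Romero-Medina [2] and Pápai [16] derived core existence from conditions that compare two coalitions with their intersection, and Pápai proved a converse on rich domains. Our condition (E2) is related, but compares the intersection with a common superset. Stability against merging and splitting was studied in a different form by Apt and Witzel [3].

## 3 Hedonic Games & Stability Concepts

**Hedonic games.** A game consists of a set $N$ of $n$ players and, for each $i\in N$, a complete and transitive relation $\succsim_i$ on $\mathcal N_i=\{X\subseteq N: i\in X\}$. The relation is *strict* if it has no ties. A coalition $X$ is *acceptable* to $i$ if $X\succsim_i\{i\}$. We write $\pi(i)$ for the coalition of $i$ in a partition $\pi$.

**Stability concepts.** The following notions are known.

- A partition is *individually rational (IR)* if every player finds his coalition acceptable. It is *Nash stable (NS)* if no player gains by moving to another, possibly empty, coalition.
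- A coalition $Y$ *blocks* $\pi$ if $Y\succ_i\pi(i)$ for all $i\in Y$. It *weakly blocks* $\pi$ if these comparisons hold weakly and one is strict. A partition is *core stable* if nothing blocks it, and *strict core stable (SC)* if nothing weakly blocks it.
- A *deviation* from $\pi$ is a pair $(H,\pi')$ with the following properties. Two players outside $H$ are together in the partition $\pi'$ exactly if they are together in $\pi$. Moreover, $\pi'(i)\succsim_i\pi(i)$ for all $i\in H$, with at least one strict preference. The deviation is *strong* if all these preferences are strict. A partition is *SSNS* if it admits no deviation [4], and *strong Nash stable (SNS)* if it admits no strong deviation [13].

SSNS implies SNS, which implies NS and core stability. We add two concepts.

- A deviation $(H,\pi')$ is *hostile* if there are $V\in\pi$ and $Y\in\pi'$ such that $V\subsetneq Y$ and $V\succ_i Y$ for all $i\in V$. A partition is *sponsor stable (SS)* if every deviation from it is hostile.
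- Let $Y\notin\pi$ be a coalition, and let $V\in\pi$ meet $Y$. We say that $V$ *backs* $Y$ if either
  - $V\not\subseteq Y$ and all members of $V\cap Y$ weakly prefer $Y$ to $V$, or
  - $V\subseteq Y$ and at least one member of $V$ weakly prefers $Y$ to $V$.

  The coalition $Y$ *challenges* $\pi$ if, among the coalitions of $\pi$ that meet it, at least one backs it and at most one does not. A partition is *merger stable (MS)* if no coalition challenges it.

An SS partition is stable under any admission rule that lets a coalition refuse entrants when all its members object. An MS partition survives even if a single player can lead his whole coalition into a merger.

All these concepts imply IR and only compare coalitions with $\pi(i)$. Hence reordering a player's unacceptable coalitions among themselves does not change which partitions are stable.

## 4 Relations between Stability Concepts

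**Proposition 1.** *In every hedonic game, MS $\Rightarrow$ SSNS $\Rightarrow$ SS $\Rightarrow$ SC. None of these implications can be reversed in general.*

*Proof.* Let $(H,\pi')$ be a deviation from $\pi$. Suppose that some $Y\in\pi'$ meets at least two coalitions of $\pi$. The players of $Y\setminus H$ come from a single one of them, so all the others back $Y$. If there is no such $Y$, then $\pi'$ refines $\pi$ and splits some $V\in\pi$. Only one piece can contain players outside $H$, so $V$ backs another piece. In both cases $\pi$ is challenged.

The second implication is immediate. For the third, if $Y$ weakly blocks $\pi$, then forming $Y$ is a deviation with $H=Y$. It is not hostile, because only $Y$ can properly contain an old coalition and no member of $Y$ loses.

Three examples separate the concepts.

*SSNS but not MS.* Place four players on the path $1-2-3-4$. Each prefers coalitions with more of his neighbors and, subject to this, smaller ones. The partition $\{\{1,2\},\{3,4\}\}$ is challenged by $N$, thanks to players 2 and 3. Suppose it admits a deviation. Players 1 and 4 cannot gain, so by symmetry 2 gains, and $\pi'(2)\supseteq\{1,2,3\}$. Then $1\notin H$ and hence $3\in H$. Player 3 must keep 4, so $\pi'=\{N\}$ and $4\notin H$. But the non-deviators 1 and 4 cannot come together.

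*SS but not SSNS.* Take two players with $\{1,2\}\succ_1\{1\}$ and $\{2\}\succ_2\{1,2\}$, and the partition into singletons.

*SC but not SS.* Take three players with strict preferences. Player 1 ranks $\{1,2\}$ first, player 2 ranks $N$ first and $\{1,2\}$ second, and player 3 ranks $N$ first. Then $\{\{1,2\},\{3\}\}$ is SC, but 3 can join the others, to the benefit of himself and of 2. ∎

## 5 Exclusion consistency and reciprocity

**Top responsiveness.** The relation $\succsim_i$ is *top responsive* if, for all $X,Y\in\mathcal N_i$:

- **(T1)** $X$ has a unique best subset containing $i$, called the *choice set* $ch(i,X)$;
- **(T2)** $ch(i,X)\succ_i ch(i,Y)$ implies $X\succ_i Y$;
- **(T3)** $ch(i,X)=ch(i,Y)$ and $X\subsetneq Y$ imply $X\succ_i Y$.

For a top responsive game, let $D_X$ be the digraph on $X$ with an arc $i\to j$ whenever $j\in ch(i,X)\setminus\{i\}$. *Mutuality* says that every $D_X$ is symmetric.

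We shall construct top responsive preferences from *lists*. Take a list of coalitions in $\mathcal N_i$ that includes $\{i\}$. Rank each coalition by the first entry it contains, earlier entries being better. Break ties by any linear order that puts each set above its proper supersets. The result is strict and top responsive, and $ch(i,X)$ is the first entry contained in $X$.

**Exclusion consistency.** The relation $\succsim_i$ is *exclusion consistent* if, for all $X,Y,Z\in\mathcal N_i$ with $Y,Z\subseteq X$:

- **(E1)** $Y\succsim_i X$ and $Y\subsetneq Z$ imply $Y\succ_i Z$;
- **(E2)** $Y\succsim_i X$ and $Z\succsim_i X$ imply $Y\cap Z\succsim_i X$.

By (E1), a player who is willing to exclude a group from $X$ wants no part of it back. By (E2), a player who is willing to exclude either of two groups is willing to exclude both. A game is exclusion consistent if all its players' preferences are.

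**Proposition 2.** *Top responsiveness implies exclusion consistency.*

*Proof.* Let $i\in Y\subseteq X$. If $ch(i,X)\subseteq Y$, all sets between $Y$ and $X$ have the same choice set, so (T3) gives $Y\succ_i Z$ whenever $Y\subsetneq Z\subseteq X$. Otherwise $ch(i,X)\succ_i ch(i,Y)$ by (T1), and $X\succ_i Y$ by (T2). Thus

$$Y\succsim_i X\iff ch(i,X)\subseteq Y, \tag{1}$$

and (E1) and (E2) follow. ∎

**Example 1.** The converse fails. Let
$$\{1,2\}\succ_1\{1,2,3,4\}\succ_1\{1,2,3\}\sim_1\{1,2,4\}\succ_1\{1\}\succ_1\{1,3\}\sim_1\{1,4\}\succ_1\{1,3,4\}.$$
If $2\in X$, the only subsets weakly preferred to $X$ are $\{1,2\}$ and $X$. If $2\notin X$, the subsets of $X$ are ranked by size. So (E1) and (E2) hold, but $\{1,2,3,4\}\succ_1\{1,2,3\}$ violates (T3).

**Reciprocity.** A nonempty set $S\subseteq X$ is *closed in $X$* if $S\succsim_i X$ for all $i\in S$. The set $X$ is closed in itself, so the following algorithm is well defined. Minimality always refers to inclusion.

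> **Covering Algorithm.** Put $R^1=N$. While $R^k\ne\emptyset$, choose a minimal closed subset $S^k$ of $R^k$ and put $R^{k+1}=R^k\setminus S^k$. Return $\pi^*=\{S^1,S^2,\dots\}$.

In an exclusion consistent game the output does not depend on the choices made (Lemma 2), and we call it the *covering partition*. In a top responsive game, (1) shows that the closed subsets of $X$ are the nonempty sets with no outgoing arc in $D_X$. The minimal ones are the sink strong components, so $\pi^*$ is the output of the Top Covering Algorithm.

An exclusion consistent game is *reciprocal* if, whenever $U$ is a union of two or more coalitions of $\pi^*$, at least two of these coalitions are closed in $U$. The earliest of them is always closed in $U$, by (E1). Reciprocity asks that it is not the only one that wishes to separate.

**Example 2.** Let players 1 and 2 have the lists $(\{1\})$ and $(\{2\})$, and let player 3 have the list $(\{1,2,3\},\{3\})$. Then $\pi^*$ consists of singletons. In each pair both singletons are closed, and in $N$ the sets $\{1\}$ and $\{2\}$ are closed. The game is reciprocal, although player 3 chooses two players who never choose him.

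Our main result is the following.

**Theorem 1.** *Consider an exclusion consistent game with covering partition $\pi^*$.*

*(a) The partition $\pi^*$ is SS.*

*(b) If the game is reciprocal, then $\pi^*$ is MS, and hence SSNS.*

*(c) If a partition $\pi$ is MS, then $\pi=\pi^*$ and the game is reciprocal.*

The theorem of Aziz and Brandl is a special case of the next corollary. Even under top responsiveness, only the choice sets in $N$ need to be restricted, and a choice may be returned through a chain of other players.

**Corollary 1.** *If a game is top responsive and every arc of $D_N$ lies on a directed cycle, then the game is reciprocal and the strong components of $D_N$ form an SSNS partition.*

**Proposition 3.** *In a top responsive game, $\pi^*$ can be computed and reciprocity can be tested in polynomial time, using $O(n^3)$ comparisons between coalitions.*

### Proof of Theorem 1

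The two lemmas concern an exclusion consistent game.

**Lemma 1.** *Let $S$ be closed in $X$.*

*(a) If $S\subsetneq Y\subseteq X$, then all members of $S$ strictly prefer $S$ to $Y$. In particular, $S$ is closed in $Y$.*

*(b) If $S'$ is closed in $X$ and meets $S$, then $S\cap S'$ is closed in $X$.*

*(c) A subset of $S$ is closed in $S$ if and only if it is closed in $X$.*

*(d) If $S$ is minimal closed in $X$, and $Y\subseteq X$ meets $S$ without containing it, then some member of $S\cap Y$ strictly prefers $S$ to $Y$.*

*Proof.* Parts (a) and (b) follow from (E1) and (E2). In (c), one direction is transitivity and the other is (a). If (d) failed, every $i\in S\cap Y$ would have $Y\succsim_i S\succsim_i X$. By (E2), the proper subset $S\cap Y$ of $S$ would then be closed in $X$. ∎

By (a) and (c), a minimal closed subset $S$ of $X$ is also minimal closed in every set between $S$ and $X$.

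**Lemma 2.** *Let $\pi^*$ be an output of the Covering Algorithm, and let $U$ be a union of its coalitions. The minimal closed subsets of $U$ are exactly the coalitions of $\pi^*$ that are closed in $U$. Consequently the output is unique.*

*Proof.* By Lemma 1(c), no proper subset of $S^k$ is closed in $S^k$. So if $S^k$ is closed in $U$, it is minimal there.

Conversely, let $S$ be minimal closed in $U$, and let $S^k$ be the earliest coalition that meets $S$. Both sets lie in $U\cap R^k$, and both are minimal closed there. By Lemma 1(b), they are equal.

It follows by induction that any other run selects only coalitions of $\pi^*$. ∎

*Proof of (a).* Let $(H,\pi')$ be a deviation from $\pi^*$, and let $k$ be least with $S^k\notin\pi'$. Every coalition of $\pi'$ that meets $S^k$ lies in $R^k$.

Suppose that $S^k$ is split. The players of $S^k\setminus H$ stay together, so some $Y\in\pi'$ satisfies $\emptyset\neq Y\cap S^k\subseteq H$ and $S^k\not\subseteq Y$. This contradicts Lemma 1(d). Hence $S^k\subsetneq Y$ for some $Y\in\pi'$, and the deviation is hostile by Lemma 1(a).

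*Proof of (b).* Let $Y\notin\pi^*$ be a coalition, and let $U$ be the union of the coalitions of $\pi^*$ that meet $Y$. If one of them, $V$, is closed in $U$, then it is minimal closed in $U$ by Lemma 2. It therefore does not back $Y$: apply Lemma 1(a) if $V\subsetneq Y$, and Lemma 1(d) otherwise.

If $U$ is a single coalition, it is closed in itself, so nothing backs $Y$. Otherwise reciprocity provides two coalitions that meet $Y$ and do not back it. Thus $Y$ does not challenge $\pi^*$. So $\pi^*$ is MS, and it is SSNS by Proposition 1.

*Proof of (c).* Let $\pi$ be MS. No $V\in\pi$ has a proper subset that is closed in $V$, since such a subset would challenge $\pi$.

Let $U$ be a union of two or more coalitions of $\pi$. As $U$ does not challenge $\pi$, at least two of them do not back $U$. All their members strictly prefer their own coalition to $U$, so these two coalitions are closed in $U$. By Lemma 1(c), they are minimal closed in $U$.

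The Covering Algorithm can therefore select a coalition of $\pi$ at every step, so $\pi=\pi^*$. The preceding paragraph now says that the game is reciprocal. ∎

*Proof of Corollary 1.* No arc leaves a strong component of $D_N$, so all these components are minimal closed in $N$. By Lemma 2 they form $\pi^*$. By Lemma 1(a), each is closed in every set containing it. Hence the game is reciprocal, and Theorem 1(b) applies. ∎

*Proof of Proposition 3.* By (1), $D_X$ has the arc $i\to j$ exactly if $X\succ_i X\setminus\{j\}$. So each of the at most $n$ rounds of the Covering Algorithm takes $O(n^2)$ comparisons.

To test reciprocity, do the following for each $V\in\pi^*$. Start with $U=N$. As long as some coalition of $\pi^*$ other than $V$ is closed in $U$, delete it from $U$. This takes $O(n^2)$ comparisons for each $V$.

If the process stops with $U\ne V$, reciprocity fails at $U$. Conversely, suppose it fails at $U_0$. Choose $V\in\pi^*$ inside $U_0$ so that no other coalition of $\pi^*$ is closed in $U_0$. By Lemma 1(a), the process for $V$ never deletes a coalition inside $U_0$, so it stops with $U\neq V$. ∎

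## 6 Tightness of the conditions

**Components.** In an exclusion consistent game, Lemma 1(b) shows that each $i\in X$ lies in a smallest closed subset of $X$. We call it the *component* $CC(i,X)$. In a top responsive game it consists of the players reachable from $i$ in $D_X$. It thus agrees with the set $CC(i,X)$ of [4], and these sets are all that the Top Covering Algorithm uses. Two games on $N$ have *the same components* if these sets agree for all $i$ and $X$.

Reciprocity is the weakest condition on components that guarantees SSNS, or even SNS.

**Theorem 2.** *For an exclusion consistent game, the following are equivalent.*

*(a) The game is reciprocal.*

*(b) Every exclusion consistent game with the same components has an SSNS partition.*

*(c) Every top responsive game with the same components has an SNS partition.*

For a natural subclass, the choice sets themselves can be held fixed. Choice sets are *substitutable* if $j\in ch(i,X)$ and $\{i,j\}\subseteq Y\subseteq X$ imply $j\in ch(i,Y)$.

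**Proposition 4.** *For a top responsive game with substitutable choice sets, the following are equivalent.*

*(a) Every arc of $D_N$ lies on a directed cycle.*

*(b) The game is reciprocal.*

*(c) Every top responsive game with the same choice sets has an SNS partition.*

Next, apart from the irrelevant order of unacceptable coalitions, no strict preference relation can be added to the domain of Theorem 1(a).

**Theorem 3.** *For a strict preference relation $\succ_1$ on $\mathcal N_1$, the following are equivalent.*

*(a) Some reordering of its unacceptable coalitions makes $\succ_1$ exclusion consistent.*

*(b) An SS partition exists whenever the other players have exclusion consistent preferences.*

*(c) An SS partition exists whenever the other players have strict top responsive preferences.*

Finally, Theorem 1 and Proposition 3 decide efficiently whether a given top responsive game has an MS partition. No such test exists for SSNS unless P = NP. In an *'appreciation of friends' game* [10], each player has a set of friends. He prefers coalitions with more friends and, subject to this, smaller ones. These games are top responsive, and $D_N$ is the friendship graph.

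**Theorem 4.** *Deciding whether an 'appreciation of friends' game has an SSNS partition is coNP-hard, and the same holds for SNS. This remains true if all friendship arcs that lie on no cycle leave a single player.*

### Proof of Theorem 2

The main step is to turn components into choice sets.

**Lemma 3.** *For every exclusion consistent game there is a top responsive game with the same components whose choice sets are $ch'(i,X)=CC(i,X)$.*

*Proof.* Fix $i$, and let $\mathcal F=\{CC(i,X):X\in\mathcal N_i\}$. This family includes $\{i\}$. For distinct $F,G\in\mathcal F$, write $F\lhd G$ if $G=CC(i,X)$ for some $X\supseteq F$. We claim that $\lhd$ is acyclic.

Suppose that $F_1\lhd F_2\lhd\dots\lhd F_m\lhd F_1$. Reading indices modulo $m$, choose $X_t\supseteq F_t$ with $F_{t+1}=CC(i,X_t)$. Let $P=\bigcap_t F_t$, which contains $i$. Fix $j\in P$. Among all sets that contain $P$ and lie in some $F_t$, let $Z$ be one that $j$ likes best.

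If $Z\subseteq F_t$, then $Z\subseteq X_t$ and
$$Z\succsim_j F_{t+1}\succsim_j X_t .$$
By (E2), $Z\cap F_{t+1}\succsim_j X_t$. If $Z\cap F_{t+1}\ne Z$, then (E1) gives $Z\cap F_{t+1}\succ_j Z$, contrary to the choice of $Z$. Hence $Z\subseteq F_{t+1}$. Going around the cycle yields $Z=P$, and therefore $P\succsim_j X_t$ for all $t$.

As $j\in P$ was arbitrary, $P$ is closed in every $X_t$. Since $i\in P$, we get $F_{t+1}\subseteq P$ for all $t$. So all $F_t$ equal $P$, a contradiction.

We can thus list $\mathcal F$ so that $G$ precedes $F$ whenever $F\lhd G$. The first entry contained in $X$ is then $CC(i,X)$. Give each player preferences built from his list. Since $j\in CC(i,X)$ implies $CC(j,X)\subseteq CC(i,X)$, the set reachable from $i$ in the new digraph on $X$ is again $CC(i,X)$. ∎

*Proof of Theorem 2.* The minimal closed subsets of $X$ are the minimal sets among the $CC(i,X)$. By Lemma 2, the components therefore determine both $\pi^*$ and reciprocity. So (a) implies (b) by Theorem 1, and (b) implies (c) by Proposition 2.

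Suppose that (a) fails, and consider the game $(N,\succsim')$ of Lemma 3. Every $i\in S^k$ has $ch'(i,R^k)=S^k$. Hence a core stable partition must contain $S^1$, then $S^2$, and so on, as in the top coalition argument of Banerjee et al. [5]. Only $\pi^*$ can therefore be SNS.

Let reciprocity fail at $U$. By Lemma 2, $U$ has exactly one minimal closed subset $V$, and $V\in\pi^*$ is a proper subset of $U$. For each $i\in U\setminus V$, the closed set $ch'(i,U)=CC(i,U)$ contains $V$, so it does not lie in $\pi^*(i)$. By (1), $U\succ'_i\pi^*(i)$. Thus the players of $U\setminus V$ have a strong deviation, namely joining $V$, and (c) fails. ∎

*Proof of Proposition 4.* Corollary 1 gives (a)$\Rightarrow$(b). Choice sets determine components, so Theorem 2 gives (b)$\Rightarrow$(c).

Suppose that (a) fails. Extend an arc that lies on no cycle to a path ending in a sink strong component $S$. The path starts outside $S$, so it enters $S$ through some arc $u\to s$. Put $p(u)=s$. For $i\in S\setminus\{s\}$, let $p(i)$ be the successor of $i$ on a shortest path to $s$.

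Change the preferences of each of these players $i$ by moving all coalitions that contain $p(i)$ above the others, keeping the order within the two groups. By substitutability, $p(i)\in X$ if and only if $p(i)\in ch(i,X)$. So every coalition is in the same group as its choice set, and $ch(i,X)$ is in the upper group whenever some subset of $X$ is. The choice sets and (T1)–(T3) are thus preserved.

In an NS partition of the new game, each such $i$ is with $p(i)$, so $S\cup\{u\}$ lies in one coalition. Then $S$ blocks by Lemma 1(a). Hence no partition is SNS. ∎

### Proof of Theorem 3

The order of unacceptable coalitions does not affect stability, so Theorem 1(a) gives (a)$\Rightarrow$(b). Proposition 2 gives (b)$\Rightarrow$(c).

Suppose that (a) fails. We may assume that player 1 ranks smaller unacceptable coalitions above larger ones. Choose $X$ at which (E1) or (E2) fails. Call $Z\subseteq X$ with $1\in Z$ *saturated* if $Z\succ_1 W$ whenever $Z\subsetneq W\subseteq X$. The set $X$ is saturated. The set $\{1\}$ is not, since otherwise the subsets of $X$ would be ranked by size and both conditions would hold at $X$.

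We first find $S,Y\subseteq X$ containing 1 such that $S$ is saturated, $Y\succ_1S$, and $P=S\cap Y$ is not saturated.

- If $X$ is unacceptable, take $S=X$ and $Y=\{1\}$.
- If $X$ is acceptable and (E1) fails at $X$, take $S=X$ and a set $Y\succ_1 X$ that is not saturated.
- Otherwise (E1) holds at $X$ and (E2) fails, so there are $S,Y$ with $Y\succ_1S\succsim_1X\succ_1S\cap Y$. Then $S$ is saturated by (E1), and $S\cap Y$ is not.

In every case $P\subsetneq S$, and $P=\{1\}$ or $X\succ_1\{1\}$. Fix $W$ with $P\subsetneq W\subseteq X$ and $W\succ_1P$.

Give the other players the following lists, dropping repeated entries:

| Player | List |
|---|---|
| $j\notin X$ | $(\{j\})$ |
| $j\in P\setminus\{1\}$ | $(P,\ \{j\})$ |
| $j\in X\setminus P$ | $(S\cup\{j\},\ P\cup\{j\},\ \{j\})$ |

The players of $P\setminus\{1\}$ break ties so that $Y$ is above $S$. This is possible because $S\not\subseteq Y$.

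Let $\pi$ be SS, and hence IR. The players outside $X$ are alone. A player $j\in X\setminus\{1\}$ strictly prefers every coalition containing $P\cup\{j\}$ to being alone, and finds all other non-singleton coalitions unacceptable. So $\pi$ consists of singletons and of $V=\pi(1)\subseteq X$, where $V=\{1\}$ or $P\subseteq V$. There are five cases.

1. $P\not\subseteq V$. Then $V=\{1\}\neq P$, so $X\succ_1\{1\}$ and $X$ blocks.
2. $V=P$. The players of $W\setminus P$ join $V$. They all gain, and so does player 1.
3. $P\subsetneq V$ and $S\not\subseteq V$. The players of $X\setminus V$ join $V$, and they all gain. So does any $j\in V\setminus P$, since $X$ contains $S\cup\{j\}$ and $V$ does not.
4. $V=S$. The members of $P$ prefer $Y$ to $S$, and the members of $Y\setminus P$ are alone. So $Y$ blocks.
5. $S\subsetneq V$. Player 1 prefers $S$ to $V$ because $S$ is saturated. The other members of $S$ do so because $S$ already contains their first entry. So $S$ blocks.

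In cases 2 and 3 there is a deviation that is not hostile. The other cases contradict Proposition 1. Hence no partition is SS, and (c) fails. ∎

### Proof of Theorem 4

We reduce from the complement of CLIQUE. Let $G$ have $r$ vertices and $m$ edges, let $k\ge2$ be the clique size, and put $q=\binom k2$. We may assume that $G$ has no isolated vertices, $r\ge k+2$ and $m\ge q$.

The set $B$ consists of a leader $\ell$, two players for each vertex and one player for each edge. A further set $C$ has
$$|C|=|B|-2k-q-2\ \ge\ m-q+3$$
players, arranged in a directed cycle. Friends are assigned as follows.

- The only friend of a player in $C$ is his successor.
- The only friend of a vertex player is $\ell$.
- The friends of an edge player are the four players of the edge's endpoints.
- The friends of $\ell$ are all edge players and $m-q$ players of $C$.

The strong components are $B$ and $C$, so $\pi^*=\{C,B\}$. Only the arcs from $\ell$ to $C$ lie on no cycle.

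In an NS partition, a player whose friends all lie in one coalition belongs to that coalition. So $C$ is not split, the vertex players are with $\ell$, and then so are the edge players. Since $C$ blocks $\{N\}$, only $\pi^*$ can be SNS.

Suppose that $G$ has a $k$-clique. Let $T$ consist of $\ell$ and the clique's $2k$ vertex players and $q$ edge players. Each member of $T$ has as many friends in $T\cup C$ as in $B$, and $|T\cup C|=|B|-1$. So joining $C$ is a strong deviation for $T$, and no partition is SNS or SSNS.

Suppose that $G$ has no $k$-clique, and that $\pi^*$ admits a deviation. By Theorem 1(a) it is hostile. Thus one of $B$ and $C$ consists of non-deviators and is joined by a nonempty set $T$ of deviators.

If $T\subseteq C$, each member of $T$ needs his successor, so $T=C$. But the players of $C$ prefer $C$ to $N$. Hence $T\subseteq B$ joins $C$.

The vertex and edge players in $T$ must keep all their friends, so $\ell\in T$. The leader needs $m$ friends, so $T$ contains at least $q$ edge players. As $G$ has no $k$-clique, these edges have at least $k+1$ endpoints. Therefore
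$$|T\cup C|\ge 1+2(k+1)+q+|C|=|B|+1,$$
and the vertex players in $T$ are worse off. This contradiction shows that $\pi^*$ is SSNS. ∎

## 7 Stability in specific classes of games

**Friend-oriented games.** Preferences are *friend-oriented* [14] if each player divides the others into friends and enemies so that two conditions hold. Adding an enemy makes him strictly worse off, and adding a friend together with any set of enemies makes him strictly better off.

This class includes every additively separable game with nonzero values in which each positive value of a player exceeds the total absolute value of his negative ones. Such games need not be top responsive. If $i$ values $a,b,e$ at $10,11,-2$, then $\{i,a\}\succ_i\{i,b,e\}$, which violates (T2).

**Corollary 2.** *In a friend-oriented game, the strong components of the friendship graph form an SS partition. If every friendship arc lies on a directed cycle, this partition is SSNS and is the unique MS partition. Otherwise no partition is MS.*

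*Proof.* Let $i\in Y\subseteq X$. If $Y$ contains all friends of $i$ in $X$, every enlargement of $Y$ within $X$ harms him. Otherwise $X\succ_iY$: add one missing friend with all missing enemies, and then the remaining friends.

So the game is exclusion consistent, and the closed subsets of $X$ are the nonempty sets with no friendship arc to the rest of $X$. Hence $\pi^*$ consists of the strong components. If no arc joins two of them, the game is reciprocal. An arc from a component $V$ to another component $V'$ violates reciprocity at $V\cup V'$. Theorem 1 now gives all the claims. ∎

For 'appreciation of friends' games, the result of [4] requires symmetric friendships, which hold in a fraction $2^{-n(n-1)/2}$ of these games. The cycle condition holds in a fraction at least $1-n^2(3/4)^{n-2}$. Indeed, in a uniformly random digraph a given ordered pair has no connecting path of length two with probability $(3/4)^{n-2}$.

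**$\mathcal B$-hedonic games.** In a $\mathcal B$-hedonic game with strict preferences [8], each player ranks all players, himself included, without ties. He compares coalitions by their best other member, using himself for his singleton. If that member is the same, he prefers the smaller coalition. Let $f(i)$ be the player whom $i$ ranks first.

Aziz and Brandl asked for natural restrictions on these games that give mutuality, in order to obtain SSNS partitions. We can determine exactly when such partitions exist.

**Corollary 3.** *A $\mathcal B$-hedonic game with strict preferences has an SSNS partition if and only if $f$ is a permutation. The same holds for SNS.*

*Proof.* Reorder the unacceptable coalitions so that smaller ones come first. Each player $i$ then ranks coalitions by the best pair $\{i,j\}\succ_i\{i\}$ that they contain, if any, and next by size. So the game is top responsive with $ch(i,N)=\{i,f(i)\}$ (compare [4]). If $f$ is a permutation, Corollary 1 applies.

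Otherwise $f$ has a cycle $S$, possibly a fixed point, and there is $u\notin S$ with $f(u)\in S$. In an NS partition every $i$ is with $f(i)$, so $S\cup\{u\}$ lies in one coalition. Then $S$ blocks, and no partition is SNS. ∎

## 8 Conclusions

We extended the existence theorem of Aziz and Brandl to reciprocal, exclusion consistent games, where the stable partition is also the unique merger stable one. Without reciprocity, the covering partition of an exclusion consistent game is threatened only by entry against unanimous objection. Theorem 2 shows that reciprocity is the weakest sufficient condition on components. Theorem 3 shows that, for strict preferences and up to the order of unacceptable coalitions, the domain is maximal for sponsor stability.

Two questions remain. We proved coNP-hardness of SSNS existence in 'appreciation of friends' games, but did not determine its exact complexity. Also, (E1) excludes players who are indifferent to the presence of others. With such neutral players the strict core can be empty [15], so Theorem 1(a) does not carry over, and the right form of reciprocity for that setting is open.
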